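\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Submodular Minimization: from Lattices to Arbitrary Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions on a box can be minimized globally in polynomial time although they are not convex, and the known proofs rely on the lattice operations $\min$ and $\max$. For a smooth function, however, submodularity just says that small gradient steps preserve the component-wise order, a property which makes sense for the order induced by any convex cone. We show that no lattice is needed: if the gradient step is an order-preserving map from an order interval to itself, then an $\varepsilon$-global minimizer can be found with a number of gradient evaluations that is polynomial in $1/\varepsilon$ and, after scaling, depends on neither the dimension nor the cone. To this end, (a) we extend the function to curves joining the two ends of the interval, (b) show that the extension has a single critical point, which is reached by a contraction, and (c) bound the effect of discretization. We also obtain a lattice-free version of Topkis's theorem. The orthant gives submodular functions and the Lorentz cone covers convex functions. The stochastic and semidefinite orders lead to polynomial-time algorithms for block mean field inference in log-supermodular models and for the replica-symmetric formula of low-rank matrix estimation.
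\end{abstract}

\section{Introduction}

A twice differentiable function $H$ on a box of $\rb^n$ is submodular when the off-diagonal entries of its Hessian are non-positive. Bach~\cite{bach} showed that such a function can be minimized to precision $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, however many local minima it has; faster algorithms followed~\cite{axelrod}. His construction replaces a point by a monotone curve, made of $n$ quantile functions, and averages $H$ along the curve. The average is convex in the $n$ associated measures. He concludes that there are two notions of ``simple'' functions on a box, convex and submodular.

This construction uses a total order on each coordinate, and therefore a lattice. The condition on the Hessian can be written without one. Let $C$ be a closed convex pointed cone, with dual cone $C^\ast$, and consider the condition
\begin{equation}
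\label{eq:kamke}
\la q, \nabla^2 H(x)\, p \ra \leqslant 0 \quad \mbox{whenever } p \in C, \ q \in C^\ast, \ \la p,q\ra = 0.
\end{equation}
It is the classical condition for the gradient flow of $H$ to preserve the order induced by $C$~\cite{hirsch}. For the orthant, it is submodularity. For the Lorentz cone and functions that ignore the first variable, it is convexity. We ask:
\begin{center}
\emph{Does preserving an order make global minimization tractable, \\ even if the order has no $\min$ and no $\max$?}
\end{center}
Monotone curves still exist in this setting, but there are no marginals that determine them, and so there is no evident convex relaxation or greedy algorithm. We show that the answer is nevertheless positive. In its simplest form, our result reads as follows. Suppose that $x \mapsto x - \eta \nabla H(x)$ is an order-preserving map from an order interval $[a,b]$ of diameter $R$ to itself. Then, up to a logarithmic factor, $(R^2/\eta\varepsilon)^6$ evaluations of $H$ and $\nabla H$ suffice to minimize $H$ on $[a,b]$ to precision $\varepsilon$. The algorithm is deterministic, and it needs $a$ and $b$ but no access to the cone.

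\paragraph{Submodularity for other orders.}
Bian et al.~\cite{bian} consider submodular functions for conic orders, but only for cones that define a lattice; in finite dimension, these are linear images of the orthant. Che, Kim and Kojima~\cite{che} develop comparative statics without lattices, under ordinal hypotheses of a different kind. We are not aware of an earlier polynomial-time minimization result under Eq.~(\ref{eq:kamke}) for general cones, or for the semidefinite cone.

\paragraph{Spatial coupling and global games.}
Our method combines two existing ideas. The first is spatial coupling~\cite{kru}, from coding theory, where copies of a monotone recursion are placed on a line and averaged over windows. We take the averaging operators and the coupled potential from Yedla, Jian, Nguyen and Pfister, whose work is the closest to ours. For scalar recursions, they show that coupling locates the global minimizer of the potential~\cite{yedla-scalar}. For vector recursions in the component-wise order, they show convergence to the least element when it has strictly lower potential than all other fixed points~\cite{yedla-vector} (see~\cite{kumar} for a version on measures). The second idea is to tilt the problem along the line, and to prove uniqueness by translating one solution against another. This is the argument of Frankel, Morris and Pauzner for global games~\cite{fmp}, where it selects potential maximizers. It was phrased as a contraction by Mathevet~\cite{mathevet}, and it is a relative of the sliding method~\cite{sliding}. We show that together these ideas give a global optimization algorithm for every cone, with explicit dimension-free bounds.

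\medskip
Our results are the following:
\begin{itemize}
\item[--] In Section~\ref{sec:def}, we define a class of functions through a splitting into two parts with order-preserving oracles. It covers Eq.~(\ref{eq:kamke}) as well as entropic geometries.
\item[--] In Section~\ref{sec:ext}, we extend these functions to curves. We show that the extension is nearly tight and has a single critical point (Theorem~\ref{theo:unique}). We deduce that there are least and greatest global minimizers, and that they depend monotonically on the function (Theorem~\ref{theo:topkis}).
\item[--] In Section~\ref{sec:algo}, we give the algorithm and its complexity (Theorem~\ref{theo:main}), and apply it to two non-convex problems from statistical inference. We also show that exponentially many queries may be needed if the interval is not invariant.
\end{itemize}

\section{Submodularity with respect to a cone}
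\label{sec:def}

Let $V$ be a finite-dimensional Euclidean space, and let $C, D \subset V$ be closed convex cones, with $C$ pointed. The cone $C$ orders points, and $D$ orders gradients: we write $x \leqslant x'$ if $x'-x \in C$, and $y \sqsubseteq y'$ if $y'-y \in D$. We let $[a,b] = \{x : a \leqslant x \leqslant b\}$, which is compact. A map is \emph{isotone} if it preserves the relevant relations. A continuous map $f$ is called the gradient of $\Phi$ on a convex set if $\Phi(x') - \Phi(x) = \int_0^1 \la f(x+t(x'-x)), x'-x\ra dt$ for all $x,x'$ in that set.

\subsection{Definition}

\begin{definition}[Isotone splitting]
\label{def:split}
Let $\X, \Y \subset V$ be compact convex sets, with elements $a,b \in \X$ and $y_-,y_+ \in \Y$ such that $a \leqslant x \leqslant b$ for all $x \in \X$ and $y_- \sqsubseteq y \sqsubseteq y_+$ for all $y \in \Y$. An \emph{isotone splitting} of $H:\X \to \rb$ is a decomposition $H = G - \Phi$ such that:
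\begin{itemize}
\item[(a)] $\Phi$ has a continuous gradient $f: \X \to \Y$, which is isotone.
\item[(b)] $G$ is continuous and strictly convex, and $g(y) = \argmin_{x \in \X} \{ G(x) - \la y,x\ra \}$ is isotone on $\Y$.
\end{itemize}
\end{definition}

The map $g$ is continuous, by compactness and uniqueness of the minimizer. The function $\Phi$ need not be convex. We write $e = y_+ - y_- \in D$.

\paragraph{Width.}
All our bounds are expressed through a single quantity, the \emph{width}
$$
M = \max \big\{ \la p, y-y'\ra \ : \ a-b \leqslant p \leqslant b-a, \ \ y,y' \in \Y \big\}.
$$
We call the splitting \emph{acute} if $\la p,q\ra \geqslant 0$ for all $p \in C$ and $q \in D$. In that case,
\begin{equation}
\label{eq:acute}
-P \leqslant p \leqslant P \ \mbox{ and } \ -e \sqsubseteq q \sqsubseteq e \quad \Rightarrow \quad \la p,q\ra \leqslant \la P,e\ra,
\end{equation}
because $2\la P,e\ra - 2\la p,q\ra = \la P-p,e+q\ra + \la P+p,e-q\ra$. In particular, we then have $M = \la b-a,e\ra$.

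\paragraph{Fixed points.}
Let $x$ minimize $H$, and let $x' \in \X$ and $t \in (0,1]$. By convexity of $G$,
$$
0 \leqslant t \big[G(x') - G(x)\big] - \big[\Phi(x+t(x'-x)) - \Phi(x)\big].
$$
Dividing by $t$ and letting $t \to 0$ shows that
\begin{equation}
\label{eq:fixed}
x = g(f(x)).
\end{equation}
The converse fails: $g \circ f$ may have exponentially many fixed points, and iterating it from $a$ or from $b$ only finds the least or the greatest one.

\paragraph{Gradient steps.}
Let $\X = [a,b]$ have diameter $R$. Suppose that $T(x) = x - \eta \nabla H(x)$ is continuous, isotone, and maps $\X$ into itself; for an isotone map, the last condition only means that $\nabla H(a) \leqslant 0 \leqslant \nabla H(b)$. Take $G(x) = \|x\|^2/(2\eta)$, $D = C$ and $\Y = \X/\eta$. Then $f = T/\eta$ and $g(y) = \eta y$, so we have an isotone splitting, with
\begin{equation}
\label{eq:gradstep}
M \leqslant R^2/\eta .
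\end{equation}
It is acute if $C \subset C^\ast$.

\paragraph{Second-order condition.}
Under Eq.~(\ref{eq:kamke}), the explicit gradient step may fail to be isotone. The implicit step is isotone, and it is the gradient step of an equivalent function. The proof uses standard arguments and is given in Appendix~\ref{app:prox}.

\begin{proposition}[Implicit steps]
\label{prop:prox}
Let $\X = [a,b]$, with $b-a$ in the interior of $C$. Let $H$ be twice continuously differentiable on $V$, with $\|\nabla^2 H\| \leqslant L$. Assume that Eq.~(\ref{eq:kamke}) holds on $\X$ and that $\nabla H(a) \leqslant 0 \leqslant \nabla H(b)$. Define
$$
H_L(x) = \min_{\xi \in V} \ H(\xi) + L \|\xi - x\|^2,
$$
and let $T(x)$ be the minimizer. Then $T = {\rm id} - \frac{1}{2L}\nabla H_L$ is an isotone map from $\X$ to $\X$. Moreover, $H(T(x)) \leqslant H_L(x) \leqslant H(x)$, so that $H$ and $H_L$ have the same minimum on $\X$.
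\end{proposition}

\subsection{Examples}
\label{sec:examples}

\begin{itemize}
\item[--] \textbf{Submodular functions}: Let $\X = [0,1]^n$ and $C = D = \rb_+^n$. Let $H$ be twice continuously differentiable, let $L>0$ bound the diagonal entries of its Hessian from above, and take $G = \frac{L}{2}\|\cdot\|^2$. The map $g$ clips each coordinate of $y/L$ to $[0,1]$, and is isotone. The map $f(x) = Lx - \nabla H(x)$ is isotone if and only if $H$ is submodular, and we may then take $\Y = [f(a),f(b)]$.

\item[--] \textbf{Convex functions}: Let $C = \{(t,x) : t \geqslant \|x\|\}$ be the Lorentz cone. Up to positive scalars, the non-zero pairs in Eq.~(\ref{eq:kamke}) are $p = (1,\omega)$ and $q = (1,-\omega)$ with $\|\omega\|=1$. The condition thus reads $\nabla^2_x H \succeq (\partial_t^2 H) \, {\rm Id}$. If $H$ does not depend on $t$, this is exactly convexity (compare with~\cite{crandall}).

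\item[--] \textbf{Unconstrained problems}: Suppose that Eq.~(\ref{eq:kamke}) holds on $V$, that $\|\nabla H\| \leqslant B$, and that $C$ contains the unit ball centered at some point $c$. For $\alpha>0$, the function $H + \frac{\alpha}{2}\|\cdot\|^2$ still satisfies Eq.~(\ref{eq:kamke}). It meets the boundary conditions of Proposition~\ref{prop:prox} with $b = -a = (B/\alpha) c$. Its global minimizers have norm at most $B/\alpha$, and hence lie in $[a,b]$.

\item[--] \textbf{Block mean field inference}: Let $F$ be submodular on a product of $n$ finite chains. Group the variables into $\ell$ blocks, with state spaces $\Omega_1,\dots,\Omega_\ell$. Up to a constant, the Kullback-Leibler divergence from $\mu_1 \otimes \cdots \otimes \mu_\ell$ to the distribution proportional to $\exp(-F)$ is
\begin{equation}
\label{eq:mf}
H(\mu) = \sum_{j=1}^\ell \sum_{\omega \in \Omega_j} \mu_j(\omega) \log \mu_j(\omega) + \E_{\mu_1 \otimes \cdots \otimes \mu_\ell} F .
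\end{equation}
When each block is a single binary variable, $H$ is submodular~\cite{bach} (see also~\cite{koehler}). For larger blocks, the natural order is stochastic dominance, which already fails to be a lattice on $\{0,1\}^2$~\cite{kamae}.

Let $\X$ be the product of the $\ell$ simplices, let $D$ be the cone of $\ell$-tuples of non-decreasing functions, and let $C = D^\ast$, which induces stochastic dominance. Then $a$ and $b$ are Dirac measures. Let $G$ be the first term in Eq.~(\ref{eq:mf}). We have $f(\mu)_j = -\E F(\cdot,z)$, where $z$ is the random state of the other blocks, and we let $\Y$ be the product over $j$ of the convex hulls of the functions $-F(\cdot,z)$.

By submodularity, the increment of $-F(\cdot,z)$ between two states $\omega \leqslant \omega'$ of $\Omega_j$ is non-decreasing in $z$. Hence $f$ is isotone, and we may take $y_- = f(a)$ and $y_+ = f(b)$. For $y \in \Y$, the distribution $g(y)_j \propto \exp(y_j)$ is log-supermodular, so non-decreasing functions are non-negatively correlated under it, by the FKG inequality~\cite{fkg}. If $y \sqsubseteq y'$, then $g(y')_j$ has a non-decreasing density with respect to $g(y)_j$, and therefore dominates it. We obtain an acute isotone splitting, with $M \leqslant 2\ell(\max F - \min F)$.

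\item[--] \textbf{Replica-symmetric potentials}: Let $\pi$ be a distribution with finite support in the unit ball of $\rb^r$. Draw $v_1,\dots,v_n$ independently from $\pi$, and observe $\sqrt{\beta/n}\,\la v_i,v_j\ra$, for $i<j$, in standard Gaussian noise. Lelarge and Miolane~\cite{lelarge} show that the mutual information divided by $n$ tends to $\frac{\beta}{4}\|\E v_1v_1^\top\|_F^2 + \min_{Q \succeq 0} H(Q)$, where
\begin{equation}
\label{eq:rs}
H(Q) = \frac{\beta}{4}\|Q\|_F^2 - \psi(\beta Q), \quad \psi(S) = \E \log \int \exp\Big( \la v, Sv_0 + S^{1/2}Z\ra - \frac12 \la v,Sv\ra \Big) d\pi(v),
\end{equation}
with $v_0 \sim \pi$ and $Z$ an independent standard Gaussian vector. This problem has $r(r+1)/2$ variables, and can have several local minima even for $r=1$.

By the matrix I-MMSE relation~\cite{reeves}, $\nabla \psi(S) = \frac12 \E[\hat v_S \hat v_S^\top]$, where $\hat v_S = \E[v_0 \,|\, Sv_0 + S^{1/2}Z]$. The gradient step with $\eta = 2/\beta$ is thus $T(Q) = \E[\hat v_{\beta Q}\hat v_{\beta Q}^\top]$, which lies in $[0,{\rm Id}]$ for the semidefinite order. If $S \preceq S'$, an observation with parameter $S'$ is equivalent to two independent ones with parameters $S$ and $S'-S$. Thus $\hat v_S$ can be realized as a conditional expectation of $\hat v_{S'}$, and $T$ is isotone by Jensen's inequality. By Eq.~(\ref{eq:fixed}) on $[0,t\,{\rm Id}]$ with $t$ large, all global minimizers lie in $[0,{\rm Id}]$. On this interval, the splitting is acute and $M = \beta r/2$.
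\end{itemize}

\section{Extension to curves}
\label{sec:ext}

We fix an isotone splitting. To treat continuous and discretized curves together, we let the index set $\Gamma$ be either $\rb$ with the Lebesgue measure, or $\frac1N \mathbb{Z}$ with mass $\frac1N$ at each point. All intervals of indices and all integrals over them are taken in $\Gamma$. We choose a \emph{window} $w \in \Gamma \cap (0,1)$ and a \emph{tilt} $\lambda \in (0,1)$, and write
$$
I = [0,1), \qquad J = [-w,1), \qquad K = [0,1-w), \qquad \kappa = \frac{1}{1+\lambda w}.
$$

\subsection{Extension based on local averages}

A \emph{curve} is a measurable map $u: \Gamma \to \X$ such that $u(\theta) = a$ for $\theta<0$ and $u(\theta) = b$ for $\theta \geqslant 1$. We do not require curves to be monotone. For a curve $u$ and a measurable map $z:\Gamma \to \Y$, let
$$
Au(\theta) = \frac1w \int_{[0,w)} u(\theta+t)\,dt \in \X, \qquad A^\ast z(\theta) = \frac1w \int_{[0,w)} z(\theta-t)\,dt \in \Y.
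$$
By Fubini's theorem, for any two curves $u$ and $v$,
\begin{equation}
\label{eq:adj}
\int_J \la z, Au - Av\ra = \int_I \la A^\ast z, u-v\ra .
\end{equation}
For $r \geqslant 0$ in $\Gamma$, we have $Au(\theta+r) - Au(\theta) = \frac1w\int_{[\theta,\theta+r)} [u(t+w) - u(t)]\,dt$, and similarly for $A^\ast$. Hence
\begin{equation}
\label{eq:lip}
Au(\theta+r) - Au(\theta) \leqslant \frac rw (b-a), \qquad A^\ast z(\theta+r) - A^\ast z(\theta) \sqsubseteq \frac rw \, e.
\end{equation}

\begin{definition}[Extension]
Let $\tau(\theta) = y_- + \theta e$. The extension of $H$ to curves is
$$
h(u) = \int_I \big[ G(u(\theta)) - \lambda \la \tau(\theta),u(\theta)\ra \big] d\theta - (1-\lambda)\int_J \Phi(Au(\theta))\, d\theta .
$$
\end{definition}

In the limit $w=0$, this is the integral of $(1-\lambda)H(u) + \lambda [G(u) - \la \tau,u\ra]$. For a monotone curve in a box, the first term gives the extension of~\cite{bach}, and the second is a separable transport cost like those in~\cite[Section 3.5]{bach}. The window couples neighboring points of the curve. It takes over the role of the change of variables from quantile functions to measures.

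The optimality conditions for $h$ involve the following maps. For a measurable $z:\Gamma \to \Y$, let $U[z]$ be the curve given on $I$ by
$$
U[z](\theta) = g\big( (1-\lambda) A^\ast z(\theta) + \lambda \tau(\theta) \big).
$$
The argument of $g$ lies in $\Y$ by convexity. For a curve $u$, let $\T u = U[f \circ Au]$.

\begin{lemma}[Minimizers are fixed points]
\label{lemma:exist}
There is a curve $u^\ast$ that minimizes $h$ and satisfies $\T u^\ast = u^\ast$.
\end{lemma}
\begin{proof}
Curves, restricted to $I$, form a weakly compact convex subset of $L^2(I;V)$. On this set, $u \mapsto \int_I G(u)$ is convex and norm-continuous, hence weakly lower semi-continuous. Weak convergence of curves implies bounded pointwise convergence of their averages $Au$, so the other terms of $h$ pass to the limit. Thus a minimizer $u$ exists.

For any curve $v$, compare $u$ with $u + t(v-u)$ and let $t \to 0$, as in the proof of Eq.~(\ref{eq:fixed}). With Eq.~(\ref{eq:adj}), this gives
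$$
\int_I \big[ G(v) - G(u) - \la (1-\lambda) A^\ast(f \circ Au) + \lambda \tau, \, v-u \ra \big] \geqslant 0 .
$$
For $v = \T u$, the integrand is negative wherever $v \neq u$. Hence $\T u = u$ almost everywhere, and $u^\ast = \T u$ has the required properties.
\end{proof}

\subsection{Tightness of the extension}

\begin{proposition}[From curves to points]
\label{prop:tight}
For every curve $u$,
$$
\int_K \big[ H(Au(\theta)) - \min H \big] d\theta \ \leqslant \ h(u) - \min h + (4\lambda + 6w) M.
$$
\end{proposition}
\begin{proof}
Both sides are unchanged if we translate $\X$ or add constants to $G$ and $\Phi$. They are also unchanged if we subtract $\la y_-,\cdot\ra$ from both $G$ and $\Phi$: this translates $\Y$ and $\tau$ by $-y_-$, and it changes $h$ by a constant because of Eq.~(\ref{eq:adj}). We may thus assume that $a = 0$, $y_- = 0$, $\Phi(0) = 0$ and $\min G = 0$. Then $|\la x,y\ra| \leqslant M$ on $\X \times \Y$, and $|\Phi| \leqslant M$ on $\X$.

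Let $h_0(u) = \int_I G(u) - \int_K \Phi(Au)$. Since $J \setminus K$ has measure $2w$,
$$
|h(u) - h_0(u)| = \Big| -\lambda \int_I \la \tau,u\ra + \lambda \int_K \Phi(Au) - (1-\lambda)\int_{J \setminus K}\Phi(Au) \Big| \leqslant 2(\lambda+w)M.
$$
For $\theta \in K$, the window $[\theta,\theta+w)$ lies in $I$. Jensen's inequality and $G \geqslant 0$ give $\int_K G(Au) \leqslant \int_I G(u)$, and thus
\begin{equation}
\label{eq:tight1}
\int_K H(Au) \leqslant h_0(u) \leqslant h(u) + 2(\lambda+w)M.
\end{equation}

Let $x$ minimize $H$. Evaluating $H$ at the minimizer of $G$ shows that $H(x) \leqslant M$, hence $G(x) \leqslant 2M$. The curve $v$ equal to $x$ on $I$ satisfies $h_0(v) = (1-w)H(x) + wG(x)$. Therefore
\begin{equation}
\label{eq:tight2}
\min h \leqslant (1-w)\min H + 2wM + 2(\lambda+w)M.
\end{equation}
Adding Eq.~(\ref{eq:tight1}) and Eq.~(\ref{eq:tight2}) gives the result.
\end{proof}

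\subsection{Relationship between contraction and order}

So far we have not used that $f$ and $g$ are isotone. We now show that this property leaves $h$ with a single critical point. For $s \geqslant 0$, write
$$
u \preccurlyeq_s v \quad \mbox{if} \quad u(\theta) \leqslant v(\theta') \mbox{ whenever } \theta' - \theta \geqslant s .
$$
Any two curves satisfy $u \preccurlyeq_1 v$, since $\theta'-\theta \geqslant 1$ forces $\theta<0$ or $\theta' \geqslant 1$. If $u \preccurlyeq_s v$, then $Au(\theta) \leqslant Av(\theta')$ for $\theta'-\theta \geqslant s$, and so
\begin{equation}
\label{eq:push}
f(Au(\theta)) \sqsubseteq f(Av(\theta')) \quad \mbox{whenever } \theta'-\theta \geqslant s.
\end{equation}

The next lemma is the central step. Shifting a curve gains something through the tilt, and the window limits what is lost by giving back part of the shift. The parameter $\gamma$ will account for inexact gradients.

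\begin{lemma}[Sliding]
\label{lemma:slide}
Let $s \in \Gamma$ with $s \geqslant 0$, and let $\gamma \geqslant 0$. Let $z,z':\Gamma \to \Y$ be measurable, with $z(\theta) \sqsubseteq z'(\theta') + 2\gamma e$ whenever $\theta'-\theta \geqslant s$. Then $U[z] \preccurlyeq_{s'} U[z']$ for every
$$
s' \geqslant \max\big\{ \kappa(s + 2\gamma w), \ 2\gamma/\lambda \big\}.
$$
\end{lemma}
\begin{proof}
Let $t = \theta'-\theta \geqslant s'$. There is nothing to prove if $\theta<0$ or $\theta' \geqslant 1$, so assume $\theta,\theta' \in I$. Let $r = \max\{s-t,0\} \in \Gamma$. By the hypothesis and then by Eq.~(\ref{eq:lip}),
$$
A^\ast z(\theta) \ \sqsubseteq \ A^\ast z'(\theta'+r) + 2\gamma e \ \sqsubseteq \ A^\ast z'(\theta') + \Big(\frac rw + 2\gamma\Big) e .
$$
The two lower bounds on $s'$ give $\lambda t \geqslant (s-t)/w + 2\gamma$ and $\lambda t \geqslant 2\gamma$, that is, $\lambda t \geqslant r/w + 2\gamma$. Since $\tau(\theta') - \tau(\theta) = te$ and $e \in D$, it follows that
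$$
(1-\lambda)A^\ast z(\theta) + \lambda\tau(\theta) \ \sqsubseteq \ (1-\lambda)A^\ast z'(\theta') + \lambda\tau(\theta').
$$
We conclude by applying the isotone map $g$.
\end{proof}

Let $\Delta(u,v) = \inf\{ s \geqslant 0 : u \preccurlyeq_s v \mbox{ and } v \preccurlyeq_s u\}$. For monotone curves in a box, this is the largest Kolmogorov distance between corresponding marginals. The following theorem takes the place of the convexity of the extension in~\cite{bach}.

\begin{theorem}[Contraction and uniqueness]
\label{theo:unique}
Assume $\Gamma = \rb$. Then $\Delta(\T u,\T v) \leqslant \kappa \Delta(u,v)$ for all curves $u$ and $v$. The map $\T$ has exactly one fixed point $u^\ast$. This curve is non-decreasing, minimizes $h$, and satisfies
$$
\int_K \big[ H(Au^\ast(\theta)) - \min H\big] d\theta \leqslant (4\lambda+6w)M.
$$
\end{theorem}
\begin{proof}
The contraction follows from Eq.~(\ref{eq:push}) and Lemma~\ref{lemma:slide} with $\gamma = 0$. If $u$ and $v$ are fixed points, then $u \preccurlyeq_{\kappa^k} v$ for all $k$, so $u(\theta) \leqslant v(\theta')$ whenever $\theta<\theta'$. Curves of the form $U[z]$ are right-continuous, so this also holds for $\theta = \theta'$. Taking $v=u$ shows that $u$ is non-decreasing. Exchanging $u$ and $v$ shows that $u=v$, as $C$ is pointed. The remaining statements follow from Lemma~\ref{lemma:exist} and Proposition~\ref{prop:tight}.
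\end{proof}

\subsection{Structure of the set of minimizers}

Topkis~\cite{topkis} showed that the minimizers of a submodular function form a sublattice, which moves monotonically with the function. Here two points may have no supremum, but the main consequences of his theorem remain true.

\begin{theorem}[Least and greatest minimizers]
\label{theo:topkis}
Let $H = G-\Phi$ and $H' = G-\Phi'$ be isotone splittings with the same $G$, $\X$, $\Y$ and cones, such that $f(x) \sqsubseteq f'(x)$ for all $x \in \X$, where $f'$ is the gradient of $\Phi'$. Then:
\begin{itemize}
\item[(a)] The set of global minimizers of $H$ has a least and a greatest element.
\item[(b)] The least (resp.~greatest) minimizer of $H$ is below the least (resp.~greatest) minimizer of $H'$.
\end{itemize}
\end{theorem}
\begin{proof}
We first prove the following claim. If $H_1,\dots,H_k$ and $\bar H$ are splittings with the same $G$, $\X$, $\Y$ and cones, and $f_i \sqsubseteq \bar f$ for all $i$, then there are minimizers $x_i$ of $H_i$ and $\bar x$ of $\bar H$ with $x_i \leqslant \bar x$ for all $i$.

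Take $\Gamma = \rb$ and $\lambda = w$, and let $u_i$ and $\bar u$ be the fixed points given by Theorem~\ref{theo:unique}. If $u_i \preccurlyeq_s \bar u$, then $f_i(Au_i(\theta)) \sqsubseteq \bar f(A\bar u(\theta'))$ for $\theta'-\theta \geqslant s$, and Lemma~\ref{lemma:slide} gives $u_i \preccurlyeq_{\kappa s} \bar u$. As above, we get $u_i \leqslant \bar u$ pointwise, hence $Au_i \leqslant A\bar u$. Sum the bounds of Theorem~\ref{theo:unique} over the $k+1$ functions. This yields a single $\theta \in K$ at which each of $Au_i(\theta)$ and $A\bar u(\theta)$ is optimal for its own function, up to $10(k+1)wM/(1-w)$. The claim follows by compactness as $w \to 0$.

Now let $x_1,\dots,x_k$ be minimizers of $H$, and let $t \in (0,1)$. Define
$$
H_i = (1-t)H + t\big(G - \la f(x_i),\cdot\ra\big), \qquad \bar H = (1-t)H' + t\big(G - \la y_+,\cdot\ra\big).
$$
These are isotone splittings, with $f_i = (1-t)f + tf(x_i) \sqsubseteq (1-t)f' + ty_+ = \bar f$. By Eq.~(\ref{eq:fixed}), $x_i$ is the only minimizer of $H_i$. The claim thus gives a minimizer of $\bar H$ above $x_1,\dots,x_k$. Letting $t \to 0$, we get a minimizer of $H'$ above $x_1,\dots,x_k$. By the finite intersection property of compact sets, some minimizer of $H'$ is above all minimizers of $H$.

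With $H'=H$, this shows that a greatest minimizer exists, and in general it shows (b) for greatest minimizers. For least minimizers, replace $(C,D)$ by $(-C,-D)$ and exchange $H$ and $H'$.
\end{proof}

\section{Optimization}
\label{sec:algo}

\subsection{Optimizing on discretized curves}

We now take $\Gamma = \frac1N\mathbb{Z}$, so that a curve is a list of $N$ points of $\X$. Starting from any curve $u_0$, the algorithm repeats
\begin{equation}
\label{eq:algo}
u_{j+1} = U[z_j], \quad \mbox{where } z_j(\theta) \in \Y \mbox{ and } -\gamma e \sqsubseteq z_j(\theta) - f(Au_j(\theta)) \sqsubseteq \gamma e .
\end{equation}
With exact gradients, this is $u_{j+1} = \T u_j$. Only the values of $z_j$ on $J$ are used, and we regard the others as exact. An iteration makes at most $2N$ calls to $f$ and $N$ calls to $g$. With running sums, the averages take $O(N)$ vector operations.

On a grid, shifts must be rounded, so the iterates need not converge to a minimizer of $h$. They do come within a small shift of it, and the next lemma shows that this suffices, with no Lipschitz assumption on $G$, $f$ or $g$.

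\begin{lemma}[From shifts to function values]
\label{lemma:energy}
Let $u = U[z]$ for some $z:\Gamma \to \Y$. Let $v$ be a curve and let $s \geqslant 0$ in $\Gamma$ be such that $u \preccurlyeq_s v$, $v \preccurlyeq_s u$ and $v \preccurlyeq_s v$. Then $h(u) - h(v) \leqslant 2sM/w$. If the splitting is acute, then $h(u) - h(v) \leqslant 2sM$.
\end{lemma}
\begin{proof}
By definition of $g$, we have $G(u) - G(v) \leqslant \la (1-\lambda)A^\ast z + \lambda\tau, u-v\ra$ on $I$. Moreover, $\Phi(Au) - \Phi(Av) = \la \bar z, Au-Av\ra$, where $\bar z(\theta) \in \Y$ is the average of $f$ over the segment from $Av(\theta)$ to $Au(\theta)$. With Eq.~(\ref{eq:adj}), we get
\begin{equation}
\label{eq:gap}
h(u) - h(v) \leqslant (1-\lambda)\int_J \la z - \bar z, Au - Av\ra .
\end{equation}
By assumption, $Av(\theta-s) \leqslant Au(\theta) \leqslant Av(\theta+s)$. By Eq.~(\ref{eq:lip}), $Au(\theta) - Av(\theta)$ thus lies between $-\frac sw(b-a)$ and $\frac sw (b-a)$. The integrand in Eq.~(\ref{eq:gap}) is then at most $sM/w$, and $J$ has measure at most $2$. This proves the first bound.

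For the second, let $P(\theta) = Av(\theta+s) - Av(\theta-s) \in C$. Both $Au(\theta)$ and $Av(\theta)$ lie between $Av(\theta-s)$ and $Av(\theta+s)$, so $-P \leqslant Au - Av \leqslant P$. By Eq.~(\ref{eq:acute}), the integrand is at most the non-negative quantity $\la P,e\ra$. Since $Av$ equals $a$ near $-\infty$ and $b$ near $+\infty$, we have $\int_\Gamma \la P,e\ra = 2s\la b-a,e\ra = 2sM$.
\end{proof}

\begin{theorem}[Global minimization]
\label{theo:main}
Let $H$ have an isotone splitting of width $M$, and let $m \geqslant \max\{2, 1+16M/\varepsilon\}$ be an integer. Let $\sigma = 1/m^2$, or $\sigma = 1/m$ if the splitting is acute. Choose
$$
\lambda = w = \frac1m, \qquad N = \frac{2m^2}{\sigma}, \qquad k = \Big\lceil 2m^2\log\frac1\sigma \Big\rceil, \qquad \gamma \leqslant \frac{\sigma}{2m}.
$$
After $k$ iterations of Eq.~(\ref{eq:algo}), the average of $H$ over the points $Au_k(\theta)$, $\theta \in K$, is at most $\min_{\X} H + \varepsilon$. The number of calls to $f$ and $g$ is $O(m^6\log m)$, and $O(m^5\log m)$ in the acute case.
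\end{theorem}
\begin{proof}
Note that $w \in \Gamma$, as $m$ divides $N$. Let $u^\ast$ be given by Lemma~\ref{lemma:exist}. Let $s_0 = 1$, and let $s_{j+1}$ be the smallest element of $\Gamma$ that is at least $\kappa(s_j + 2\gamma w)$. The increasing map $s \mapsto \kappa(s+2\gamma w)$ has the fixed point $2\gamma/\lambda \leqslant \sigma \leqslant 1$. Hence, for all $j$,
$$
0 \leqslant s_{j+1} - \frac{2\gamma}{\lambda} \leqslant \kappa\Big(s_j - \frac{2\gamma}{\lambda}\Big) + \frac1N .
$$
Since $1-\kappa = 1/(m^2+1)$ and $\kappa \leqslant \exp(-1/(2m^2))$, we obtain
$$
s_k \leqslant \frac{2\gamma}{\lambda} + \kappa^k + \frac{m^2+1}{N} \leqslant 3\sigma .
$$

We claim that $u_j \preccurlyeq_{s_j} u^\ast$, $u^\ast \preccurlyeq_{s_j} u_j$ and $u^\ast \preccurlyeq_{s_j} u^\ast$ for all $j$. This holds for $j=0$. Suppose that it holds for $j$, and let $z^\ast = f \circ Au^\ast$. By Eq.~(\ref{eq:push}) and Eq.~(\ref{eq:algo}), the pairs $(z_j,z^\ast)$, $(z^\ast,z_j)$ and $(z^\ast,z^\ast)$ satisfy the hypothesis of Lemma~\ref{lemma:slide} with $s = s_j$. As $U[z_j] = u_{j+1}$ and $U[z^\ast] = u^\ast$, the claim holds for $j+1$.

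Lemma~\ref{lemma:energy} now gives $h(u_k) - \min h \leqslant 6M/m$, for both choices of $\sigma$. By Proposition~\ref{prop:tight},
$$
\frac{1}{1-w}\int_K \big[ H(Au_k) - \min H \big] \leqslant \frac{6M/m + 10M/m}{1-1/m} = \frac{16M}{m-1} \leqslant \varepsilon .
$$
The number of calls is at most $3Nk$.
\end{proof}

An $\varepsilon$-minimizer is thus found with at most $N$ evaluations of $H$. Without any function values, a uniformly random $\theta \in K$ gives a point that is $\varepsilon$-optimal in expectation.

\subsection{Consequences}

We can now answer the question from the introduction.

\begin{corollary}[Functions that preserve an order]
\label{cor:cone}
Let $C$ be any closed convex pointed cone, let $[a,b]$ have diameter $R$, and assume that $\nabla H(a) \leqslant 0 \leqslant \nabla H(b)$.
\begin{itemize}
\item[(a)] If ${\rm id} - \eta\nabla H$ is continuous and isotone on $[a,b]$, then an $\varepsilon$-minimizer of $H$ on $[a,b]$ can be found with $O(m^6 \log m)$ evaluations of $H$ and $\nabla H$, where $m = 2 + R^2/(\eta\varepsilon)$.
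\item[(b)] Under the assumptions of Proposition~\ref{prop:prox}, it can be found with $O(m^6 \log m \cdot \log (mR/\rho))$ evaluations, where $m = 2 + LR^2/\varepsilon$ and $\rho$ is the radius of a ball centered at $0$ and contained in $[a-b,b-a]$.
\end{itemize}
If $C \subset C^\ast$, the exponent $6$ may be replaced by $5$.
\end{corollary}
\begin{proof}
Statement (a) follows from Theorem~\ref{theo:main} and Eq.~(\ref{eq:gradstep}). For (b), apply Theorem~\ref{theo:main} to $H_L$, with $\eta = 1/(2L)$, and map the resulting points by $T$. The approximate computation of $T$ is described in Appendix~\ref{app:inexact}.
\end{proof}

To our knowledge, neither of the next two problems was known to be solvable in polynomial time. We count operations on real numbers, including exponentials, logarithms, matrix square roots and Gaussian samples.

\begin{corollary}[Two non-convex problems in inference]
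With probability at least $2/3$, a global $\varepsilon$-minimizer can be computed:
\begin{itemize}
\item[(a)] for the block mean field objective in Eq.~(\ref{eq:mf}), given a value oracle for $F$, in time polynomial in $n$, $\max_j |\Omega_j|$ and $(\max F - \min F)/\varepsilon$;
\item[(b)] for the replica-symmetric potential in Eq.~(\ref{eq:rs}), in time polynomial in $r$, $\beta$, $1/\varepsilon$ and the size of the support of $\pi$.
\end{itemize}
\end{corollary}
\begin{proof}
We apply Theorem~\ref{theo:main} with precision $\varepsilon/2$ and $\gamma = \sigma/(2m)$. In both cases $g$ is explicit, and $f$ is the expectation of a $\Y$-valued random variable that is easy to sample. We let $z_j(\theta)$ be an empirical mean of fresh samples, which lies in $\Y$.

In case (a), the error condition in Eq.~(\ref{eq:algo}) concerns the increments between comparable states of each block. Each sampled increment lies in an interval whose length is the corresponding increment of $e$. In case (b), the condition asks for $T(Q)$ up to $\gamma$ in operator norm. It is enough to estimate each entry up to $\gamma/r$, and the sampled entries lie in $[-1,1]$. In both cases, by Hoeffding's inequality and a union bound, polynomially many samples make all calls accurate with probability at least $5/6$.

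It remains to estimate $H$ up to $\varepsilon/4$ at the at most $N$ candidates, and to return the best one. The values are expectations of random variables with polynomially bounded variance, so polynomially many samples suffice, with probability at least $5/6$, by Chebyshev's inequality.
\end{proof}

\subsection{The boundary condition is needed}

Submodular functions on a box require no condition at $a$ and $b$, because the projection onto a box is isotone. For other cones, the condition cannot be dropped from Corollary~\ref{cor:cone}.

\begin{proposition}[Lower bound without invariance]
Let $C$ be the Lorentz cone in $\rb^{1+n}$, and let $b = -a = (1,0)$, so that $[a,b] = \{(t,x) : |t| + \|x\| \leqslant 1\}$. Consider the twice continuously differentiable functions $H$ with $\|\nabla^2H\| \leqslant 12$ that satisfy Eq.~(\ref{eq:kamke}) and for which ${\rm id} - \frac{1}{18}\nabla H$ is isotone on the whole space. Any randomized algorithm that minimizes them on $[a,b]$ to precision $1/30$, with probability $2/3$, needs $\exp(\Omega(n))$ queries to $H$ and its derivatives.
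\end{proposition}
\begin{proof}
Let $H_0(t,x) = \|x\|^2 + 7(x_1 - \frac35)^2 - 3(t^2+\|x\|^2)$. On $[a,b]$, with $r = \|x\|$, we have
$$
H_0(t,x) + 2 \geqslant 7\big(x_1 - \tfrac35\big)^2 + (1-r)(5r-1) \geqslant 0 .
$$
Indeed, the last term is non-negative for $r \geqslant 1/5$; for $r<1/5$ it is at least $-1$, while the first term is at least $28/25$.

Take $\exp(\Omega(n))$ unit vectors $\omega \in \rb^{n-1}$ with mutual distances at least $1$. Let $x_\omega = (\frac35,\frac45\omega)$, and
$$
H_\omega(t,x) = H_0(t,x) - \tfrac{1}{27}\big(1 - 9\|x-x_\omega\|^2\big)_+^3 .
$$
The Hessian of the subtracted term has norm at most $2$. Thus $H_\omega(t,x) = \varphi(x) - 3(t^2+\|x\|^2)$, where $0 \preceq \nabla^2\varphi \preceq 18\,{\rm Id}$. This gives Eq.~(\ref{eq:kamke}) and the bound on the Hessian. The gradient step multiplies $t$ by $\frac43$ and is $\frac43$-Lipschitz in $x$, so it is isotone.

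The functions $H_\omega$ differ from $H_0$ only on the disjoint sets $\{\|x-x_\omega\| \leqslant \frac13\}$. Since $H_\omega(0,x_\omega) = -2-\frac1{27}$, a correct output for $H_\omega$ must lie in the corresponding set. Fix the random bits of the algorithm and run it on $H_0$ for $q$ queries. Its queries and its output meet at most $q+1$ of these sets, and for every other $\omega$ it behaves identically on $H_\omega$ and fails. Averaging over a uniformly random $\omega$ gives the bound.
\end{proof}

\section{Discussion}

Convex and submodular functions both have gradient flows that preserve a conic order, and we have shown that on an invariant interval this property is enough for global minimization in polynomial time. Some questions remain open:

\begin{itemize}
\item[--] \textbf{Optimal rates}: A polynomial dependence on $1/\varepsilon$ is unavoidable, since all smooth functions of one variable have an isotone splitting. We do not claim that the exponents $5$ and $6$ are optimal. For the orthant, the algorithms of~\cite{bach} have a better dependence on $\varepsilon$, and we do not know whether other cones are intrinsically harder.

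\item[--] \textbf{Duality}: In the lattice case, convex combinations of greedy vectors certify optimality through separable lower bounds on $H$. Our proof does not produce such lower bounds, and it is not clear what should replace the base polytope.

\item[--] \textbf{Constraints}: Definition~\ref{def:split} handles constraint sets through the requirement that $g$ be isotone. It would be useful to know, for a given cone, which sets admit a tractable function $G$ with this property.
\end{itemize}

\appendix

\section{Implicit gradient steps}

\subsection{Proof of Proposition~\ref{prop:prox}}
\label{app:prox}

The function $\xi \mapsto H(\xi) + L\|\xi-x\|^2$ is strongly convex. Hence $T(x)$ is the unique solution $\xi$ of $\nabla H(\xi) = 2L(x-\xi)$, it is continuous in $x$, and $\nabla H_L(x) = 2L(x-T(x))$. The inequalities $H(T(x)) \leqslant H_L(x) \leqslant H(x)$ are immediate.

\paragraph{Invariance.}
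Let $x \in \X$, and let $\xi$ minimize the same function over $\X$ rather than $V$. Then $\nu = 2L(x-\xi) - \nabla H(\xi)$ lies in the normal cone of $\X$ at $\xi$. The point $(a+b)/2$ is interior to both $a+C$ and $b-C$, so this normal cone is the sum of their normal cones~\cite[Corollary 23.8.1]{rockafellar}. Thus $\nu = q_2 - q_1$, with $q_1,q_2 \in C^\ast$ and $\la q_1,\xi-a\ra = \la q_2,b-\xi\ra = 0$. Integrating Eq.~(\ref{eq:kamke}) from $a$ to $\xi$, and from $\xi$ to $b$, gives
$$
\la q_1,\nabla H(\xi)\ra \leqslant \la q_1,\nabla H(a)\ra \leqslant 0, \qquad \la q_2,\nabla H(\xi)\ra \geqslant \la q_2,\nabla H(b)\ra \geqslant 0 .
$$
Therefore $\|\nu\|^2 = 2L\la \nu,x-\xi\ra - \la \nu,\nabla H(\xi)\ra \leqslant 0$. It follows that $\nu = 0$ and $T(x) = \xi \in \X$.

\paragraph{Isotonicity.}
Let $x \leqslant x'$ in $\X$. By Moreau's decomposition, $T(x') - T(x) = p-q$, with $p \in C$, $q \in C^\ast$ and $\la p,q\ra = 0$. Let $B$ be the average of $\nabla^2H$ over the segment from $T(x)$ to $T(x')$, which lies in $\X$. Then $2L(x'-x) = (2L\,{\rm Id} + B)(p-q)$, and by Eq.~(\ref{eq:kamke}),
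$$
0 \leqslant 2L\la q,x'-x\ra = \la q,Bp\ra - \la q,(2L\,{\rm Id}+B)q\ra \leqslant -L\|q\|^2 .
$$
Hence $q=0$, that is, $T(x) \leqslant T(x')$.

\subsection{Computing the implicit step}
\label{app:inexact}

The map $\xi \mapsto x - \frac{1}{2L}\nabla H(\xi)$ is a $\frac12$-contraction with fixed point $T(x)$. Start from $\xi = x \in \X$ and iterate it $\lceil \log_2 (2R/(\gamma\rho)) \rceil$ times. Then $\|\xi - T(x)\| \leqslant \gamma\rho/2$, so that $\xi - T(x) \in \frac\gamma2 [a-b,b-a]$. The point
$$
\tilde T(x) = \frac{\xi + \gamma(a+b)/2}{1+\gamma}
$$
lies in $\X$ and satisfies $\tilde T(x) - T(x) \in \gamma[a-b,b-a]$. This is the accuracy required in Eq.~(\ref{eq:algo}).

We also use $\tilde T$ in place of $T$ on the final points. A minimizer of $H$ on $\X$ is fixed by $T$, so $\nabla H$ vanishes there, and $\|\nabla H\| \leqslant LR$ on $\X$. Elements of $[a-b,b-a] = \X - \X$ have norm at most $R$, hence $H(\tilde T(x)) \leqslant H(T(x)) + \gamma LR^2$. Run Theorem~\ref{theo:main} with precision $\varepsilon/2$, with the upper bound $2LR^2$ in place of $M$, and with $\gamma = \sigma/(2m)$. Then $\gamma LR^2 \leqslant \varepsilon/2$, which proves Corollary~\ref{cor:cone}(b).

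\end{document}
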